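# Linear Sketches under Arbitrary Expirations and Query-Time Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study streams in which every record carries a stamp, the stamps arrive in arbitrary order, and a query concerns the records whose stamps reach a threshold. This covers individual expiration times, sliding windows with late arrivals, and outlier thresholds chosen after the data has passed. Our main result is that any $s$-bit linear sketch can be simulated in this model with $\widetilde O(s^2/\varepsilon^2)$ bits. For each fixed stream and query, at the cost of a small constant in the error probability, the answer is valid for a vector within $1\pm\varepsilon$, in every coordinate, of a fixed multiple of the live frequency vector. The same holds, nonuniformly, for every dynamic streaming algorithm that accepts multiplicities and polynomial-length streams. The exponent 2 is optimal among bounds that do not depend on the number of keys. With further overhead, the simulation supports weights chosen at query time, including time decay, erasure of sources, and clustering costs. It uses read-only random bits. It takes exponential time in general, and polynomial time for integer sketches that are valid on real inputs.

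## 1 Introduction

Linear sketching is the standard way to process data that may later be deleted. A frequency vector $x\in\mathbb Z_{\ge0}^n$ is represented by a short random linear image $Ax$, and a decoder turns $Ax$ into an answer. Formally, a *problem* $\Pi$ assigns to each $x$ a set $\Pi(x)$ of acceptable answers. A sketch has *mass* $D$ and *error* $\delta_0$ if, for every fixed $x$ with $\|x\|_1\le D$, it returns an element of $\Pi(x)$ with probability at least $1-\delta_0$. A sketch can delete a record only if it is shown that record again, and records that expire are not shown again.

**The expiration setting.** The stream consists of at most $N$ records $(i_j,e_j)$, with a key $i_j\in[n]$ and a stamp $e_j\in[N]$. After $T$ arrivals, a query names a threshold $t$ and concerns the *live vector*

$$x^{T,t}:=\sum_{j\le T:\ e_j\ge t}\mathbf 1_{i_j},\tag{1}$$

where $\mathbf 1_i$ is the $i$-th unit vector. Sliding windows are the case $e_j=j$. If the stamps are expiration times, this is the expiration model of Blank et al. (2025). If they are creation times of delayed records, it is the asynchronous window model (Tirthapura et al., 2006). If they are confidence scores, a query discards outliers at a cutoff that was unknown during the stream.

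**From dynamic streams to expiring data.** Anonymous (2027) obtained sliding-window coresets for clustering with outliers by rebuilding, one component at a time, the dynamic algorithm of Jiang & Lou (2025). That paper contrasts its result with fair clustering, which needs linear space on windows (Cohen-Addad et al., 2025). We ask whether such a conversion always exists, and whether it needs the records to expire in order.

Some relaxation is unavoidable, because exact counting has a one-counter sketch but needs linear space on windows (Datar et al., 2002).

**Main result.** We show that it suffices to allow a small relative change in the weight of each live record. Expired records get weight exactly zero.

**Theorem 1.1.** *For $N\ge2$ and $0<\varepsilon,\delta<1/2$ there is an integer $K\le\varepsilon^{-1}\operatorname{polylog}(N/\delta)$ with the following property. Suppose $\Pi$ has an $s$-bit linear sketch with mass $2KN$ and error $\delta_0$. Then there is a one-pass algorithm with read-only random bits and*

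$$s^2\varepsilon^{-2}\delta^{-2}\operatorname{polylog}(N/\delta)\tag{2}$$

*bits of memory such that, for every fixed stream and every $T,t$, with probability at least $1-\delta_0-\delta$ it returns an element of $\Pi(x')$ for some $x'$ satisfying*

$$(1-\varepsilon)K\,x^{T,t}\le x'\le(1+\varepsilon)K\,x^{T,t}\quad\text{coordinatewise.}$$

The theorem assumes no structure on $\Pi$, which may be a search problem or a promise problem. Linearity can also be dropped.

**Corollary 1.2.** *Suppose $\Pi$ has an $s_0$-bit algorithm with error $\delta_0$ for strict turnstile streams of length $\operatorname{poly}(n,N,s_0,1/\varepsilon,1/\delta)$, in which a key may be inserted repeatedly. Then the conclusion of Theorem 1.1 holds for a nonuniform algorithm with error $\delta_0+2\delta$ and $s_0^2\varepsilon^{-2}\delta^{-2}\operatorname{polylog}(nNs_0/(\varepsilon\delta))$ bits.*

For a nondecreasing function that is homogeneous of constant degree, the factor $K$ can be divided out and the perturbation costs $1+O(\varepsilon)$. The median of $O(\log N)$ copies is then correct for all $T,t$ at once. Thus every monotone norm keeps its dynamic approximation ratio, up to $1+O(\varepsilon)$, under arbitrary expirations. This includes the symmetric norms of Błasiok et al. (2017). The multiplicative entropy estimator of Harvey et al. (2008) also transfers, because $\|x\|_1$ times the empirical entropy is nondecreasing and homogeneous.

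Our second theorem lets the query choose the weights. Each record now also has an attribute $p_j$, and a query $q$ gives it weight $f(q,p_j)\ge0$. We require $f$ to have small *relative rank*, meaning a random low-rank approximation with entrywise relative error (Definition 2.2).

**Theorem 1.3.** *Let $f$ have relative rank $L$ at scale $\kappa$, and let $\Lambda\ge1$. There is a number $K'\le\kappa\varepsilon^{-2}\operatorname{polylog}(N\Lambda/(\varepsilon\delta))$ with the following property. Suppose $\Pi$ has an $s$-bit linear sketch with mass $4K'N\Lambda\max f$ and error $\delta_0$. Then there is a one-pass algorithm with read-only random bits and $(Ls)^2\varepsilon^{-5}\delta^{-2}\operatorname{polylog}(N\Lambda/(\varepsilon\delta))$ bits of memory that answers queries $(q,\lambda)$, where $\lambda:[N]\to\{0\}\cup[1,\Lambda]$ is nondecreasing. For every fixed stream, time and query, with probability at least $1-\delta_0-2\delta$ it returns an element of $\Pi(x')$ for some*

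$$x'\in(1\pm\varepsilon)^3K'\sum_{j\le T}\lambda(e_j)\,f(q,p_j)\,\mathbf 1_{i_j}\quad\text{coordinatewise.}$$

Erasing all records of $m$ sources named at query time has relative rank $\widetilde O(m/\varepsilon^2)$. For fixed $\varepsilon$, Euclidean clustering costs have polynomial relative rank in every dimension. To state the consequence, let $p_j\in[\Delta]^d$, and let $x_i(C,T,t)$ be the sum of $\operatorname{dist}^z(p_j,C)$ over the live records with key $i$.

**Corollary 1.4.** *Fix $z\ge1$ and $0<\varepsilon<1/2$. Let $\varphi:\mathbb R_{\ge0}^n\to\mathbb R_{\ge0}$ be nondecreasing and homogeneous of degree one. Suppose an $s$-bit linear sketch estimates $\varphi$ within $1\pm\varepsilon$, with error $1/10$ and mass a sufficiently large polynomial in $N,k,d,\Delta$. Then $s^2\operatorname{poly}(k,d,\log(N\Delta))$ bits suffice to estimate $\varphi(x(C,T,t))$ within $1\pm O(\varepsilon)$. For a fixed stream, with probability $0.9$, this holds simultaneously for all $T,t$ and all nonempty $C\subseteq[\Delta]^d$ with $|C|\le k$.*

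*In particular, $\varphi$ may be the sum of all but the $m$ largest coordinates, with $s=\operatorname{poly}(m)\log(Nkd\Delta)$.*

With one key per record, the last objective is clustering with exactly $m$ outliers. With one key per source, it discards $m$ entire sources. This gives a reason why outliers are tractable on windows: the trimmed sum is sketchable and tolerates small relative changes in its arguments, which exact fairness constraints do not. The corollary provides a cost oracle rather than a coreset, and for ordinary outliers on ordinary windows its polynomial is worse than that of Anonymous (2027).

The algorithms above may take exponential time. Appendix B gives a polynomial-time version for integer sketches that are valid on real inputs. Appendix C shows that $s^2$ in (2) is optimal up to logarithmic factors, using exponentially many keys.

**Technical overview.** In a sliding window the live records are a suffix of the arrivals, so one can start sketches at checkpoints and discard checkpoints later. With arbitrary stamps this fails. A threshold may become important only after records on both sides of it have been added into the same counters, and those counters cannot be split.

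We therefore keep the records in buckets indexed by dyadic intervals of stamps, and omit the few buckets that straddle $t$. Which records may share a bucket has to depend on the sketch $A$. The vector that we represent then depends on $A$ as well, and the guarantee of the sketch no longer applies to it.

**Our idea.** We give the records random weights near $K$ that are independent of $A$. The exact sketch of the reweighted live records is then decoded correctly. We maintain the buckets so that omitting one barely changes the *distribution* of this sketch, because the random weights of records with larger stamps hide the omission. A bucket that cannot be hidden adds entropy to the sketch, and the sketch has at most $s$ bits of entropy.

Two further steps make this work out of order. First, we merge buckets only at the bottom of the tree. Every bucket is then a rectangle in the plane of arrival times and stamps, so noise placed in advance on all dyadic rectangles covers every bucket that can arise. Second, a query omits an unknown part of a bucket, together with the noise in that part. We control all such parts with a few random *probes* of the bucket, and we build the noise out of the probes themselves.

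### 1.1 Related Work

**General reductions.** Smooth histograms (Braverman & Ostrovsky, 2007) convert insertion-only algorithms for smooth functions to sliding windows. Krauthgamer & Reitblat (2019) extend them to subadditive functions at the loss of a factor two. Both need records to expire in order.

**Out-of-order streams.** Counting, quantiles, heavy hitters, sampling and several geometric problems have dedicated algorithms (Tirthapura et al., 2006; Cormode et al., 2008; Blank et al., 2025). The closest general result is that of Tirthapura & Woodruff (2012). It applies to sketchable numerical aggregates that are superadditive, smooth, and bounded on a union in terms of their values on the parts, such as $F_2$. The last condition already excludes trimmed sums and entropy, which vanish on every single key. Theorem 1.1 needs none of these conditions.

**Sources of the techniques.** The tree of buckets follows the q-digest (Shrivastava et al., 2004), its biased version (Cormode et al., 2006), and Tirthapura & Woodruff (2012). Dyadic noise is familiar from privacy under continual observation (Dwork et al., 2010). Our entropy potential is an analogue of the determinant potential for online leverage scores (Braverman et al., 2020).

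## 2 Preliminaries

**Notation.** We round $N$ up to $N=2^h$. A *rectangle* is a product $P\times I$ of dyadic intervals of $[N]$, and its *shape* is $(|P|,|I|)$. There are fewer than $4N^2$ rectangles and exactly $H:=(h+1)^2$ shapes. Record $j$ occupies the cell $(j,e_j)$, which lies in one rectangle of each shape. Any interval of $[N]$ is the disjoint union of its at most $2h$ maximal dyadic subintervals. We write $\mathrm{TV}$ for the total variation distance between the laws of two random variables.

**Definition 2.1 (Linear sketch).** *An $s$-bit linear sketch consists of a finite abelian group $G$ with $|G|\le2^s$, a homomorphism $A:\mathbb Z^n\to G$, and a decoder $\mathrm{Dec}$, drawn jointly at random. Its answer on $x$ is $\mathrm{Dec}(Ax)$.*

Integer matrices are included by working modulo a large integer. We do not charge for read-only random bits, or for the workspace used to evaluate $A$, $\mathrm{Dec}$ and the maps in the next definition.

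**Definition 2.2 (Relative rank).** *Given $N,\varepsilon,\delta$, a function $f\ge0$ has relative rank $L$ at scale $\kappa$ if there are jointly random maps $u,v$ into $\mathbb Z^L$ such that, for all $q,p$,*

$$\Pr\big[\langle u(q),v(p)\rangle\in(1\pm\varepsilon)\kappa f(q,p)\big]\ge1-\delta/N.$$

### 2.1 Dynamic algorithms are linear sketches

Li et al. (2014) showed that turnstile algorithms for very long streams can be made linear. Hosseini et al. (2019) gave a Fourier-analytic proof for modular updates, and Jiang, Liu & Yu (2026) treated integer streams of polynomial length. We use the following form. It is not a contribution of this paper, but Appendix A proves it for completeness.

**Lemma 2.3.** *Suppose $\Pi$ has an $s_0$-bit algorithm with error $\delta_0$ for strict turnstile streams of length $\operatorname{poly}(n,D,s_0,1/\delta)$. Then it has a linear sketch with mass $D$, error $\delta_0+\delta$, and $s_0\operatorname{polylog}(nDs_0/\delta)$ bits.*

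## 3 Threshold Summaries

We first state the core lemma and derive the main theorems from it. The rest of the section proves the lemma.

### 3.1 Summary interface and main results

In the core lemma each record carries an arbitrary group element $a_j$.

**Lemma 3.1.** *There are an integer $K\le\varepsilon^{-1}\operatorname{polylog}(N/\delta)$ and a random function $w:[N]^2\to\mathbb Z\cap[(1-\varepsilon)K,(1+\varepsilon)K]$, whose law depends only on $N,\varepsilon,\delta$, with the following property. For every abelian group $G$ with $|G|\le2^s$, there is a one-pass algorithm with memory (2) such that, for every fixed sequence of records $(a_j,e_j)\in G\times[N]$ and every $T,t$, its output $\widehat Y$ satisfies*

$$\mathrm{TV}\Big(\widehat Y,\ \sum_{j\le T:\ e_j\ge t}w(j,e_j)\,a_j\Big)\le\delta.$$

*Proof of Theorem 1.1 and Corollary 1.2.* Apply Lemma 3.1 with $a_j=A\mathbf 1_{i_j}$ and return $\mathrm{Dec}(\widehat Y)$. Let $\mathcal O$ be the union of $\Pi(x')$ over all $x'$ allowed in the theorem. The vector

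$$x^w:=\sum_{j\le T:\ e_j\ge t}w(j,e_j)\mathbf 1_{i_j}$$

is allowed, has mass at most $2KN$, and is independent of the sketch. Hence $\mathrm{Dec}(Ax^w)\in\mathcal O$ with probability at least $1-\delta_0$. For every fixed sketch, $\mathrm{TV}(\widehat Y,Ax^w)\le\delta$. Averaging over the sketch proves the theorem. The corollary follows from Lemma 2.3 with $D=2KN$. □

*Proof of Theorem 1.3.* Let $\kappa_0=\lceil2/\varepsilon\rceil$. Round each nonzero value of $\lambda$ down to a power of $1+\varepsilon/2$, multiply by $\kappa_0$, and round down to an integer. The result is nondecreasing and lies in $(1\pm\varepsilon)\kappa_0\lambda$. It can be written as $\sum_{b\le B}c_b\,\mathbb 1[e\ge t_b]$ with integers $c_b\ge0$, where $B=O(\varepsilon^{-1}\log2\Lambda)$ does not depend on $\lambda$.

Run $B$ independent copies of Lemma 3.1 with error $\delta/B$, in the group $G^L$, on the elements $a_j=(v_l(p_j)\,A\mathbf 1_{i_j})_{l\le L}$. All copies share $A,u,v$. Query copy $b$ at $t_b$, and decode $\sum_{b,l}c_b\,u_l(q)\,\widehat Y_{b,l}$. For fixed $A,u,v$, this element is within total variation $\delta$ of $Ax'$, where

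$$x'=\sum_{j\le T}\Big(\sum_bc_b\,\mathbb 1[e_j\ge t_b]\,w_b(j,e_j)\Big)\langle u(q),v(p_j)\rangle\,\mathbf 1_{i_j}.$$

The vector $x'$ is independent of the sketch. With probability at least $1-\delta$ all the inner products are accurate, and then $x'$ has the stated form and mass with $K'=K\kappa_0\kappa$. Conclude as in the previous proof. The memory is $B$ times (2), with $Ls$ in place of $s$ and $\delta/B$ in place of $\delta$. □

### 3.2 Two lemmas on noise

For a list $V$ of elements of $G$, let $X_V:=\sum_{u\in V}g_uu$, with an independent uniform bit $g_u$ for each entry. Define

$$\|v\|_V:=\mathrm{TV}(X_V,\ X_V+v).$$

We call a function on $G$ a *seminorm* if it is nonnegative, symmetric, subadditive, and zero at $0$.

**Lemma 3.2.** *The function $\|\cdot\|_V$ is a seminorm, and it does not increase when entries are added to $V$. If $\|v_i\|_{(v_1,\dots,v_{i-1})}>\eta$ for all $i\le l$, then $l\le2s/\eta^2$.*

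*Proof.* Total variation is a translation-invariant metric, and adding an independent variable to both arguments cannot increase it. This proves the first sentence.

Let $X=X_{(v_1,\dots,v_{i-1})}$ and let $g$ be a fresh bit. The entropy of $X+gv_i$ exceeds that of $X$ by the average KL divergence of the laws of $X$ and $X+v_i$ from their midpoint. Each law is at distance more than $\eta/2$ from the midpoint, so by Pinsker's inequality the gain is at least $\eta^2/2$ nats. The total entropy is at most $\ln|G|\le s$. □

A *lazy sign* is the difference of two independent uniform bits. The next lemma uses the classical arguments of Ottaviani and Hoffmann-Jørgensen (see Ledoux & Talagrand, 1991), in a form that is valid in groups with torsion.

**Lemma 3.3.** *Let $\|\cdot\|$ be a seminorm, let $(y_i)$ be a finite family in $G$, and let $\beta_i$ be independent lazy signs. Suppose $\Pr[\|\sum_i\beta_iy_i\|\le\eta]\ge0.9$. Then $\|y_i\|\le2\eta$ for every $i$. Moreover, for every index set $J$ and integer $l\ge0$,*

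$$\Pr\Big[\Big\|\sum_{i\in J}\beta_iy_i\Big\|>6l\eta\Big]\le4^{-l}.$$

*Proof.* Write $\beta=b-b'$ and $Z(b)=\sum_ib_iy_i$. By averaging over $b'$, there is $c\in G$ such that $\{b:\|Z(b)-c\|\le\eta\}$ has density at least $0.9$. This set contains two vectors that differ only in coordinate $i$, so $\|y_i\|\le2\eta$.

Let $S_J=\sum_{i\in J}\beta_iy_i$. Let $b^J$ agree with $b'$ on $J$ and with $b$ elsewhere. Then $S_J=Z(b)-Z(b^J)$, and both $b$ and $b^J$ are uniform. Therefore

$$\Pr[\|S_J\|>2\eta]\le0.2\quad\text{for every }J.\tag{3}$$

Reveal the terms of $S_J$ in order, and stop when the partial sum first has seminorm above $4\eta$. If we stop, then by (3) the remaining sum has seminorm at most $2\eta$ with conditional probability at least $0.8$, and in that case $\|S_J\|>2\eta$. Hence we stop with probability at most $0.2/0.8=1/4$.

At the stopping time the partial sum has seminorm at most $6\eta$. So for $l\ge1$, the event $\|S_J\|>6l\eta$ requires that we stop and that the independent remaining sum exceed $6(l-1)\eta$. Induction on $l$, over all $J$, completes the proof. □

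### 3.3 An implementation by a tree of rectangles

For a sufficiently large absolute constant $c$, set

$$r:=\lceil c\log(N/\delta)\rceil,\qquad K:=\lceil rH^2/\varepsilon\rceil,\qquad\eta:=\frac{\delta}{32h^3rK}.$$

**Probes and weights.** For every $\rho\in[r]$ and rectangle $R$, draw a lazy sign $\beta_{\rho,R}$ and a uniform bit $g_{\rho,R}$, all independently. For $S\subseteq[N]^2$, let $y(S)$ be the sum of $a_j$ over the records in $S$. The *probes* of a rectangle $R$ are

$$\psi_\rho(R):=\sum_{Q\subseteq R}\beta_{\rho,Q}\,y(Q),\qquad\rho\in[r].$$

Here and below $Q$ and $R$ range over rectangles. The weights are

$$w(j,e):=K+\sum_{\rho\in[r]}\ \sum_{Q\ni(j,e)}\beta_{\rho,Q}\,c_{\rho,Q},\qquad c_{\rho,Q}:=\sum_{R\supseteq Q}g_{\rho,R}\in\{0,\dots,H\}.$$

Thus $|w-K|\le rH^2\le\varepsilon K$. Let $Y(S)$ be the sum of $w(j,e_j)a_j$ over the records in $S$. It has two expansions:

$$Y(S)=Ky(S)+\sum_{\rho,Q}\beta_{\rho,Q}\,c_{\rho,Q}\,y(Q\cap S),\tag{4}$$

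$$Y(S)=Ky(S)+\sum_{\rho,R}g_{\rho,R}\sum_{Q\subseteq R}\beta_{\rho,Q}\,y(Q\cap S).\tag{5}$$

If $R\subseteq S$, the coefficient of $g_{\rho,R}$ in (5) is exactly the probe $\psi_\rho(R)$.

**State.** We keep a subtree of the dyadic tree of stamps. It contains the root $[N]$, and each node has zero or two children. Every record is assigned to the *bucket* of one node that contains its stamp. At time $T$, a node $I$ stores:

- its creation time $\sigma_I$, which is $1$ for the root;
- the sum of $w(j,e_j)a_j$ over its bucket;
- its *current probes*, namely $\psi_\rho(P\times I)$ for all $\rho$ and all maximal dyadic subintervals $P$ of $[\sigma_I,T]$.

To maintain the probes, the node also keeps running values for the at most $h+1$ dyadic intervals $P\subseteq[\sigma_I,N]$ that contain $T$. Each arrival adds a known multiple of $a_T$ to each running value. A finished value is kept while its interval remains maximal. Each node thus uses $O(hrs)$ bits.

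**Insertion.** When record $T$ arrives, split the leaf containing $e_T$ repeatedly until $\{e_T\}$ is a leaf. New nodes have creation time $T$ and empty buckets. Put the record in the bucket of $\{e_T\}$ and update the probes.

**Compression.** A *cherry* is a node whose two children are leaves. Distinct cherries are disjoint intervals. For a cherry $I$, let $V$ list the current probes of all cherries with larger stamps. If every current probe $v$ of $I$ satisfies $\|v\|_V\le\eta$, add the buckets of its children to its own bucket and delete the children. After each insertion, repeat this until no cherry passes the test. The test can be evaluated exactly, by enumeration, in $O(|V|+s)$ bits of workspace.

**Threshold query.** Return the total $\widehat Y$ of the bucket sums of all nodes $I\subseteq[t,N]$.

The tree and the assignment of records to buckets depend on $\beta$, but not on $g$.

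**Lemma 3.4.** *The algorithm uses $O(s^2h^2r/\eta^2)$ bits, which is within (2).*

*Proof.* After compression, list the cherries by decreasing stamps and choose from each a probe that fails the test. By the monotonicity in Lemma 3.2, each chosen probe has seminorm above $\eta$ with respect to the earlier chosen probes. So there are at most $2s/\eta^2$ cherries. Every internal node is a cherry or an ancestor of one, and an insertion adds at most $2h$ nodes. Hence there are always $O(hs/\eta^2)$ nodes. □

### 3.4 Correctness

Fix the stream and the query time $T$. For a dyadic interval $I$, let $Z_I:=[T]\times(\max I,N]$. Let $\|\cdot\|_I$ be the seminorm defined by the probes of *all* rectangles inside $Z_I$. Call $R=P\times I$ with $P\subseteq[T]$ *hidden* if $\|\psi_\rho(R)\|_I\le\eta$ for every $\rho$.

**Lemma 3.5.** *At time $T$, the bucket of each node $I$ with $|I|>1$ consists exactly of the records in at most $2h$ disjoint hidden rectangles $P\times I$.*

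*Proof.* At every time $T'$, the buckets in the subtree of $I$ together hold exactly the records in $[\sigma_I,T']\times I$. This is true when $I$ is created, and both operations preserve it.

The bucket of $I$ starts empty and changes only when $I$ is compressed. If this last happened at time $T'$, the bucket holds exactly the records in $[\sigma_I,T']\times I$. The rectangles $P\times I$ with $P$ maximal in $[\sigma_I,T']$ passed the test at that time. The list used in the test is a sublist of the probes inside $Z_I$. By Lemma 3.2 these rectangles are hidden. □

The next lemma passes from the probes of a hidden rectangle to all of its weighted parts.

**Lemma 3.6.** *Fix $I$. With probability at least $1-\delta/(2h)$, every rectangle $S$ contained in a hidden rectangle $P\times I$ satisfies $\|Y(S)\|_I\le8rK\eta$.*

*Proof.* Condition on all bits $g$ and on the signs of the rectangles inside $Z_I$. This fixes $\|\cdot\|_I$ and all coefficients $c_{\rho,Q}$. The signs of the rectangles that meet $[N]\times I$ remain independent lazy signs.

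Call $R=P\times I$ *quiet* if $\Pr[\|\psi_1(R)\|_I\le\eta]\ge0.9$ under this conditioning. The $r$ probes of $R$ are independent and identically distributed. So, except with probability $2N(0.9)^r$, every hidden rectangle $P\times I$ is quiet.

Fix a quiet $R$ and a rectangle $S\subseteq R$, and apply Lemma 3.3 to the family $(y(Q))_{Q\subseteq R}$. First, $\|Ky(S)\|_I\le2K\eta$. Next, write $c_{\rho,Q}=\sum_{l=1}^H\mathbb 1[c_{\rho,Q}\ge l]$. This splits the second term of (4) into $rH^2$ sums

$$\sum_{Q}\beta_{\rho,Q}\,y(Q\cap S),$$

one for each choice of $\rho$, $l$ and a shape. In each sum, $Q$ ranges over the rectangles of that shape that meet $S$ and have $c_{\rho,Q}\ge l$.

Rectangles of one shape are disjoint, so the sets $Q\cap S$ in one sum are distinct rectangles inside $R$. Each sum therefore has the law of a sum over an index set $J$ in Lemma 3.3. It has seminorm at most $6r\eta$ except with probability $4^{-r}$. When all these bounds hold,

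$$\|Y(S)\|_I\le2K\eta+rH^2\cdot6r\eta\le8rK\eta.$$

There are at most $8N^3$ pairs $(R,S)$. The total failure probability is at most $2N(0.9)^r+8N^3rH^24^{-r}\le\delta/(2h)$. □

*Proof of Lemma 3.1.* The memory bound is Lemma 3.4. Let $\mathcal L=[T]\times[t,N]$, so that the target is $Y(\mathcal L)$. Let $I_1\subset\dots\subset I_l$, with $l\le h$, be the dyadic intervals that contain both $t-1$ and $t$. Let $E_i$ be the weighted sum of the live records in the bucket of $I_i$, and put $E_i=0$ if $I_i$ is not in the tree. Every other bucket is entirely live or entirely expired. Setting

$$Y_i:=Y(\mathcal L)-E_1-\dots-E_i,$$

we have $Y_0=Y(\mathcal L)$ and $Y_l=\widehat Y$.

To compare $Y_{i-1}$ with $Y_i$, condition on all signs $\beta$ and on all bits $g_{\rho,R}$ with $R\not\subseteq Z_{I_i}$. This fixes the tree and the buckets. It also fixes the weight of every record with stamp in $I_i$, because that weight involves only rectangles containing the record. Hence $E_1,\dots,E_i$ are fixed. Since $Z_{I_i}\subseteq\mathcal L$, expansion (5) gives

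$$Y(\mathcal L)=\text{constant}+\sum_\rho\ \sum_{R\subseteq Z_{I_i}}g_{\rho,R}\,\psi_\rho(R).$$

The conditional distance between $Y_{i-1}$ and $Y_i$ is therefore exactly $\|E_i\|_{I_i}$. By convexity, $\mathrm{TV}(Y_{i-1},Y_i)\le\mathbb E\|E_i\|_{I_i}$.

The set $I_i\cap[t,N]$ is a union of at most $h$ disjoint dyadic intervals. By Lemma 3.5, $E_i$ is a sum of at most $2h^2$ terms $Y(S)$, each with $S$ a rectangle inside a hidden rectangle $P\times I_i$. Lemma 3.6 covers all such $S$ at once, so it does not matter that they depend on $\beta$. As the seminorm never exceeds $1$,

$$\mathbb E\|E_i\|_{I_i}\le16h^2rK\eta+\frac{\delta}{2h}=\frac\delta h.$$

Summing over $i$ proves the lemma. □

## 4 Applications

We now bound the relative rank of two families of weights. Both bounds come from averaging a bounded estimator.

**Lemma 4.1.** *Let $u(q)\in(\{0\}\cup[\tau,\infty))^{L_0}$ and $v(p)\in\{0,1\}^{L_0}$ be random. Suppose $\langle u(q),v(p)\rangle$ never exceeds $Bf(q,p)$ and has mean in $(1\pm\varepsilon/4)f(q,p)$. Then $f$ has relative rank $L_0J$ at scale $J\lceil4/(\varepsilon\tau)\rceil$, where $J=O(B\varepsilon^{-2}\log(N/\delta))$.*

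*Proof.* Concatenate $J$ independent copies. By the Chernoff bound, the inner product lies in $(1\pm\varepsilon/2)Jf(q,p)$ with probability at least $1-\delta/N$. Multiply $u$ by $\lceil4/(\varepsilon\tau)\rceil$ and round down. The rounding changes each entry by a relative amount of at most $\varepsilon/4$. □

**Erasing sources.** Let $p$ be the source of a record, let $q$ be a set of at most $m$ sources, and let $f(q,p)=\mathbb 1[p\notin q]$. We use a sampling device from fault-tolerant graph structures (Dinitz & Krauthgamer, 2011). Make each source active independently with probability $1/(2m)$, and put

$$v(p)=\mathbb 1[p\text{ is active}],\qquad u(q)=2m\big(1-\tfrac1{2m}\big)^{-|q|}\,\mathbb 1[\text{no source in }q\text{ is active}].$$

The product has mean $f(q,p)$ and is at most $4mf(q,p)$. The relative rank is therefore $O(m\varepsilon^{-2}\log(N/\delta))$.

**Clustering costs.** We use the following standard distance test (Kushilevitz et al., 2000). For any radius $\varrho$, there is a random hash from $\mathbb R^d$ to $O(\xi^{-2}\log(1/\gamma))$ bits such that the hashes of two fixed points distinguish distance at most $\varrho$ from distance at least $(1+\xi)\varrho$, with error $\gamma$.

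**Lemma 4.2.** *Fix $z\ge1$. For $p\in[\Delta]^d$ and nonempty $C\subseteq[\Delta]^d$ with $|C|\le k$, the function $f(C,p)=\operatorname{dist}^z(p,C)$ has relative rank $(kd/\varepsilon)^{O_z(1/\varepsilon^2)}\log(2\Delta)\log(N/\delta)$, at scale $\operatorname{poly}(kd/\varepsilon)\log(N/\delta)$.*

*Proof.* Put $\xi=\varepsilon/(20z)$, $\Gamma=8d^{3/2}$, $\gamma=\xi/\Gamma^z$ and $a=\operatorname{dist}(p,C)$. For each radius $\varrho$ we build two independent random variables.

*The gate.* Take a randomly shifted grid of side $\varrho/(2\sqrt d)$, and make each cell active independently with probability $1/(2k)$. Call $p$ padded if it is at distance at least $\varrho/\Gamma$ from the boundary of its cell. This has probability $\theta=(1-\frac1{2d})^d\ge\frac12$. If $C$ meets $k'$ cells, set

$$F_\varrho:=\mathbb 1[p\text{ is padded and its cell is active}]\cdot\frac{2k}\theta\big(1-\tfrac1{2k}\big)^{-k'}\,\mathbb 1[C\text{ meets no active cell}].$$

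Always $F_\varrho\le8k$. Given the shift, $F_\varrho$ is zero if the cell of $p$ contains a center, and otherwise has mean $\mathbb 1[p\text{ is padded}]/\theta$. Thus $\mathbb EF_\varrho\le1$, with equality if $a\ge\varrho$. If $a<\varrho/\Gamma$, then $F_\varrho=0$ surely.

*The test.* Compare $p$ with every center by the distance test at radius $\varrho$, with error $\gamma/k$. Let $F'_\varrho$ indicate that all centers are declared far. Its mean is at most $\gamma$ if $a\le\varrho$, and at least $1-\gamma$ if $a\ge(1+\xi)\varrho$.

Let $\varrho_l=(1+\xi)^{l-1}$ for $l=0,1,\dots$, up to the first value above $\sqrt d\Delta$, and put $\varrho_{-1}=0$. Define

$$Z:=\sum_{l\ge0}(\varrho_l^z-\varrho_{l-1}^z)\,F_{\varrho_l}F'_{\varrho_l}.$$

Only radii $\varrho_l\le\Gamma a$ contribute, so $Z\le8k\Gamma^za^z$. In particular $Z=0$ if $a=0$. Otherwise $a\ge1$, and telescoping gives

$$(1-\gamma)(1+\xi)^{-2z}a^z\le\mathbb EZ\le a^z+\gamma\Gamma^za^z.$$

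Hence $\mathbb EZ\in(1\pm\varepsilon/4)a^z$.

Each summand of $Z$ depends on $p$ only through the first indicator in the gate and the hash of $p$. So $Z=\langle u(C),v(p)\rangle$, where $v(p)$ has one binary coordinate for each pair of a radius and a hash value. There are $(k/\gamma)^{O(1/\xi^2)}$ hash values, and the nonzero entries of $u(C)$ are $\Omega_z(\varepsilon)$. Apply Lemma 4.1 with $B=8k\Gamma^z$. □

*Proof of Corollary 1.4.* Apply Theorem 1.3 with Lemma 4.2, $\lambda(e)=\mathbb 1[e\ge t]$ and $\delta=1/10$, and divide the estimate by $K'$. The required mass is polynomial in $N,k,d,\Delta$. By monotonicity and homogeneity, each fixed query is answered within $1\pm O(\varepsilon)$ with probability at least $0.7$. The median of $O(kd\log(2\Delta)+\log N)$ independent copies is correct for all queries with probability $0.9$.

It remains to sketch the sum $\tau$ of all but the $m$ largest coordinates, for $m\ge1$. Put $\theta=\varepsilon^2/(100m^2)$. Hash the keys into $B=\lceil100/\theta^2\rceil$ counters, and return the sum of all but the $m$ largest counters. This never exceeds $\tau$.

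At most $m+1/\theta$ keys have $x_i>\theta\tau$, and with probability at least $0.98$ no two of them collide. The other keys have total mass at most $2\tau$. The expected sum of squares of their contributions to the counters is at most $(2\theta+4/B)\tau^2$. By Markov's inequality, with probability at least $0.97$ they contribute at most $\varepsilon\tau/m$ to every counter. On both events the estimate is at least $(1-\varepsilon)\tau$. □

## 5 AI Disclosure

The results and text of this paper were produced by an AI system. The proofs have not been independently reviewed.

## A Adapting the Reduction to Linear Sketches

*Proof of Lemma 2.3.* We follow the Fourier-analytic approach cited in Section 2.1. Any clock used by the algorithm counts as part of its state. For a large constant $c$, set

$$J=\lceil cn\log(2nDs_0/\delta)\rceil,\quad s_1=s_0+\log_2(2J/\delta),\quad b=\lceil16(s_1+2)\rceil,\quad B=\lceil1000JbD^2/\delta\rceil.$$

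**Conditioning on states.** Let $\gamma$ be the law of a vector whose $n$ coordinates are independent sums of $b$ uniform variables on $\{0,\dots,B-1\}$. Insert independent $u_1,\dots,u_J\sim\gamma$, and then apply the update $x-U$, where $U=\sum_ju_j$. Feed each vector in a canonical order that changes each coordinate monotonically. This is a strict turnstile stream of polynomial length with final vector $x$.

Condition on the algorithm's coins and on its states after each of the $J$ blocks. Their joint law does not depend on $x$. The $u_j$ remain independent, with laws $\mu_j$ obtained by conditioning $\gamma$ on one state transition. With probability at least $1-\delta/2$, all $J$ transitions have $\gamma$-measure at least $2^{-s_1}$, so that $\mu_j\le2^{s_1}\gamma$. Assume this holds; otherwise use a trivial sketch. The output is $F(x-U)$ for a fixed function $F$, and $U$ has law $\nu=\mu_1*\dots*\mu_J$.

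**The large spectrum.** Let $\Theta$ be the set of $\theta\in(\mathbb R/\mathbb Z)^n$ with $\frac1J\sum_j|\widehat\mu_j(\theta)|\ge\frac12$. Outside $\Theta$, the AM–GM inequality gives $|\widehat\nu|\le2^{-J}$. Call a set of frequencies *dissociated* if each nontrivial $\{0,\pm1\}$-combination has a coordinate at distance at least $2/B$ from the integers. At such a combination, $|\widehat\gamma|\le4^{-b}$.

Suppose $\theta_1,\dots,\theta_b\in\Theta$ are dissociated. For each $j$, choose phases $\alpha_i$ so that $\chi_i(u)=\cos(2\pi\langle\theta_i,u\rangle+\alpha_i)$ has $\mu_j$-mean $|\widehat\mu_j(\theta_i)|$. Expanding $W=\prod_i(1+\chi_i/4)$ gives $\mathbb E_\gamma W\le1+(5/4)^b4^{-b}\le2$. Hence $\mathbb E_{\mu_j}\ln W\le s_1+1$ by Jensen's inequality. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/4$,

$$\sum_i\Big(\tfrac14|\widehat\mu_j(\theta_i)|-\tfrac1{16}\Big)\le s_1+1.$$

Averaging over $j$ gives $b/16\le s_1+1$, a contradiction.

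Take a maximal dissociated subset of $\Theta$. It has fewer than $b$ elements, and every $\theta\in\Theta$ is coordinatewise within $2/B$ of a $\{0,\pm1\}$-combination of them. Round its elements to vectors $\widetilde\theta_i$ whose coordinates are multiples of $1/(bB)$, and let $Ax=(\langle\widetilde\theta_i,x\rangle\bmod1)_i$. This sketch has at most $b\log_2(bB)$ bits. If $Av=0$ and $\|v\|_1\le2D$, then $\langle\theta,v\rangle$ is within $\zeta:=6D/B$ of an integer for every $\theta\in\Theta$.

**Invariance under the kernel.** Fix such a $v\ne0$. For $a\in\mathbb Z^n$, let $\nu_a(t)=\nu(a+tv)$, where $t\in\mathbb Z$. The transform $\widehat\nu_a(\phi)$ is an average of $\widehat\nu(\theta)$, times unit phases, over $\{\theta:\langle\theta,v\rangle=\phi\}$. It therefore has modulus at most $2^{-J}$ when $\phi$ is farther than $\zeta$ from an integer. Fourier inversion gives

$$|\nu_a(t+1)-\nu_a(t)|\le2\pi\zeta^2\|\nu_a\|_1+2^{1-J}.$$

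At most $(JbB)^n$ lines $a+\mathbb Zv$ meet the support of $\nu$, and each has at most $2JbB$ nonzero differences. Thus

$$\mathrm{TV}(U,U+v)\le72\pi JbD^2/B+2(JbB)^{n+1}2^{-J}\le\delta/2.$$

The decoder picks any $\widetilde x\ge0$ with $\|\widetilde x\|_1\le D$ and $A\widetilde x=Ax$, samples $U\sim\nu$, and returns $F(\widetilde x-U)$. This is within total variation $\delta/2$ of $F(x-U)$. The total error is at most $\delta_0+\delta$. □

## B A Polynomial-Time Implementation

**Proposition B.1.** *Suppose the sketch is an integer matrix with $b$ rows and entries bounded by $M$, and that its guarantee holds for every fixed nonnegative real vector of mass at most $2KN$. Then Theorem 1.1 holds with a real vector $x'$, error $\delta_0+2\delta$, and $b^2\varepsilon^{-2}\delta^{-2}\operatorname{polylog}(bNM/\delta)$ stored numbers. Given exact real arithmetic and oracle access to the random variables, the time per operation is polynomial in this bound, apart from evaluating $A$ and $\mathrm{Dec}$.*

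*Proof.* Make the $g_{\rho,R}$ standard Gaussians. Set $K=\lceil r^2H^2/\varepsilon\rceil$ and $\eta=\delta/(56h^3rK)$. Redefine $\|v\|_V$ as the least Euclidean norm of a coefficient vector that expresses $v$ in terms of $V$, or $\infty$ if there is none. This is computed by least squares. It is a homogeneous seminorm, it does not increase with $V$, and it bounds $\mathrm{TV}(X_V,X_V+v)$ from above.

Except with probability $\delta/(4h)$, all $|g_{\rho,R}|\le r$. In that case $|c_{\rho,Q}|\le rH$ and $|w-K|\le\varepsilon K$. Two steps of Section 3 need new arguments.

*The number of cherries.* We use integrality as in Woodruff & Yasuda (2022). The failing probes $v_1,\dots,v_l$, where $l\le N$, are integer vectors with entries at most $HNM$ in absolute value. Let $\Phi_i$ be the determinant of $\sum_{i'\le i}v_{i'}v_{i'}^\top$, with the vectors written in a basis of the lattice $\mathbb Z^b\cap\operatorname{span}(v_1,\dots,v_i)$. Put $\Phi_0=1$.

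If $v_i$ lies in the earlier span, the matrix determinant lemma gives $\Phi_i\ge(1+\eta^2)\Phi_{i-1}$. Otherwise, extend the earlier basis by one vector. Then $\Phi_i/\Phi_{i-1}$ is the square of the new coordinate of $v_i$, which is a nonzero integer. The second case occurs at most $b$ times. Integer lattices have covolume at least one, so $\Phi_l\le(bN(HNM)^2)^b$. Hence $l=O(b\eta^{-2}\log(bNM))$.

*Lemma 3.6.* Fix $\rho$ and a shape. The corresponding part of (4) equals $2rH$ times the average, over $\alpha$ uniform in $[-rH,rH]$, of a signed sum. For $\alpha>0$ this is the sum of $\beta_{\rho,Q}\,y(Q\cap S)$ over $c_{\rho,Q}>\alpha$. For $\alpha<0$ it is minus the sum over $c_{\rho,Q}<\alpha$.

By Lemma 3.3, each such sum $X$ satisfies $\mathbb E\,2^{\|X\|_I/(6\eta)}\le4$. By convexity so does their average, which therefore has seminorm at most $6r\eta$ except with probability $4\cdot2^{-r}$. Summing over $\rho$ and shapes gives $\|Y(S)\|_I\le14rK\eta$.

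The rest of the proof is unchanged, with $\min\{1,\|E_i\|_{I_i}\}$ bounding the conditional distance. □

## C The Quadratic Overhead

**Proposition C.1.** *For every $b\ge2$ there is a decision problem on $2^{O(b)}$ keys whose answer depends only on the support of $x$. For every mass $D$, it has an $O(b\log(bD))$-bit linear sketch with error $1/100$. Answering threshold queries for it with error $1/3$ requires $\Omega(b^2)$ bits, already for $N=O(b)$.*

*Proof.* The keys are *rows* $v\in\{0,\pm1\}^{2b}$ and *tests* $u\in\{0,\pm1\}^{2b}$. Under the promise that exactly one test $u$ is in the support, the problem asks whether some row in the support has $\langle u,v\rangle\ne0$.

Work modulo a prime between $\max\{D,2b,100\}+1$ and twice that number. Store $\sum_ux_u(1,u)$, which reveals the test, and $\sum_vx_v\xi_vv$, where the $\xi_v$ are independent and uniform. The inner product of the second vector with $u$ is zero on a no-instance and uniform on a yes-instance.

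For the lower bound, Alice holds $M\in\{0,1\}^{b\times b}$. Bob holds a position $(j,l)$ and all entries before it in row order, and wants $M_{jl}$. This is augmented indexing, which needs $\Omega(b^2)$ bits of one-way communication even with public coins (Bar-Yossef et al., 2004).

Alice inserts the row $v_i=(\mathbf 1_i,M_i)$ with stamp $b+1-i$ for each $i\le b$, and sends the memory state. Bob inserts the test

$$u=(-M_{1l},\dots,-M_{j-1,l},0,\dots,0,\ \mathbf 1_l)$$

with stamp $b$, and queries $t=b+1-j$. The live rows are $v_1,\dots,v_j$. We have $\langle u,v_i\rangle=0$ for $i<j$ and $\langle u,v_j\rangle=M_{jl}$, so the answer reveals $M_{jl}$. □

For constant $\varepsilon$ and $\delta$, taking $D=2KN$ gives a lower bound of $\Omega(s^2/\log^2s)$ bits in the setting of Theorem 1.1.
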